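# On the depth at which graph neural networks become hard to learn

Claude

*Autonomous unpublished manuscript*

## Abstract

On dense random graphs, learning a graph neural network (GNN) with one round of message passing takes exponentially many statistical queries (SQ). We ask how many rounds are needed for such hardness on an Erdős–Rényi graph with $n$ nodes and constant average degree $\lambda\ge1$. The answer is $\log^*n$, up to an additive constant. With an MLP readout, the SQ complexity rises from below $\exp(n^\delta)$ to above $\exp(n^{1-\delta})$ within $O_\delta(1)$ rounds of this depth. For growing degree $\lambda=n^{o(1)}$, the threshold moves to $\log^*n-\log^*\lambda$. We also find the complexity at every fixed depth $L$; for $L\ge3$ it is
$$\exp\Big(n^{(\pi^2/6+o(1))/(\log_{(L-1)}n\,\log_{(L)}n)}\Big),$$
where $\log_{(j)}$ is the $j$-fold logarithm. Finally, with a sum readout on directed graphs of constant average degree, the complexity is polynomial if and only if the depth is at most $\log^*n+O(1)$.

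## 1 Introduction

Message passing is the standard way to build permutation symmetry into a neural network on graphs. Each round lets a node see one step further, and color refinement describes the resulting gain in expressive power (Morris et al., 2019; Xu et al., 2019). Much less is known about what a round costs the learner.

Kiani et al. (2024) showed that one round can already be too many. On directed Erdős–Rényi graphs with edge probability $1/2$ and trivial node features, one round followed by an MLP computes parities of the degree counts. Learning these takes $\exp(n^{\Omega(1)})$ statistical queries. The argument uses the wide spread of degrees in a dense graph, and its authors suggest that it should extend to any growing average degree. Sparse graphs have few distinct degrees, however, so a network must look further to tell their nodes apart.

**Our contributions.** We study the following.

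**Question.** *On a sparse random graph, how does the complexity of learning a GNN depend on its depth, and at what depth does it become exponential?*

One might guess a depth of order $\log\log n$. A typical neighborhood of radius $L$ has about $\lambda^L$ nodes, and it needs $\log n$ bits to single out its center. The true threshold is far smaller, because rare neighborhoods govern the complexity. An $n^{-\delta}$ fraction of the nodes have neighborhoods that grow like a tower of exponentials, and a network can base its output on these nodes.

| Depth $L$ | MLP readout | Sum readout |
|---|---|---|
| $1$ | $n^{\Theta(\log n/\log\log n)}$ | polynomial |
| $2$ | $\exp\exp\big((\frac{2\pi}{\sqrt3}+o(1))\sqrt{\log n/\log\log n}\big)$ | polynomial |
| fixed $L\ge3$ | $\exp\big(n^{(\pi^2/6+o(1))/(\log_{(L-1)}n\log_{(L)}n)}\big)$ | polynomial |
| $\log^*n-\omega(1)$ | $\exp(n^{o(1)})$ | polynomial |
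| $\log^*n+\omega(1)$ | $\exp(n^{1\pm o(1)})$ | superpolynomial |

*Table 1: SQ complexity at constant average degree $\lambda\ge1$. The bottom right entry is proved for directed graphs. All others hold for directed and undirected graphs.*

In particular, each extra round at fixed depth makes the MLP class superpolynomially harder. We also show that the one-round exponential bound does not extend to any degree $n^{o(1)}$.

### 1.1 Related work

The closest work is Kiani et al. (2024), whose input model and architecture we adopt. Like them, we use the pairwise independence method of Chen et al. (2022). Our hard functions combine the rounded inner products of Banerjee et al. (2012) with random hashing of colors, an idea used in GNNs by Aamand et al. (2022). Counts of color classes appear in the sample complexity bounds of Morris et al. (2023) and Dai et al. (2026). Baranwal (2026) studies the statistical value of depth on sparse graphs for a fixed classifier. We know of no earlier determination of learning complexity as a function of depth on sparse random graphs.

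Iterated logarithms occur in two related counting problems. Pach et al. (2013) showed that there are $\exp((\pi^2/6+o(1))m/\log_{(L-2)}m)$ rooted trees with $m$ nodes and fixed depth $L\ge3$. Our fixed-depth count is a weighted analogue of theirs, in which a tree is charged for its automorphisms. Garapaty et al. (2023) and Frieze and Raut (2024) found the size of the largest neighborhood of fixed radius in a sparse random graph. Above the connectivity threshold, neighborhoods of radius three are already pairwise non-isomorphic (Gaudio et al., 2023).

## 2 Background and notation

Logarithms are natural. Let $T_0=1$, $T_{j+1}=e^{T_j}$ and $\log^*x=\min\{j\ge0:x\le T_j\}$. We write $\zeta=\pi^2/6$ and
$$L^*=\log^*n-\log^*\lambda.$$

The input is an adjacency matrix $A\in\{0,1\}^{n\times n}$, and $p=\lambda/n$. In the *directed model*, all entries are independent Bernoulli($p$) variables. In the *undirected model*, this holds above the diagonal, and $A$ is symmetric with zero diagonal. Statements cover both models unless noted. Node $u$ is a neighbor of $v$ if $A_{vu}=1$.

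The *ball* of radius $\ell$ at $v$ is the rooted graph formed by all edges leaving nodes at distance less than $\ell$ from $v$. The *color* $c_0$ is constant, and $c_\ell(v)$ consists of $c_{\ell-1}(v)$ and the multiset of colors $c_{\ell-1}$ of the neighbors of $v$. By induction, the multiset alone determines $c_\ell(v)$. So does the ball of radius $\ell$.

**GNN families.** With $\sigma$ the ReLU, let $H^{(0)}=\mathbf 1_n$ and
$$H^{(\ell)}=\sigma\big(\mathbf 1_nb_\ell^\top+H^{(\ell-1)}U_\ell+AH^{(\ell-1)}W_\ell\big),\qquad 1\le\ell\le L.$$

- $\mathcal H^{\rm mlp}_L$ consists of the $\{0,1\}$-valued functions obtained by applying a ReLU MLP with one hidden layer to $\mathbf 1_n^\top H^{(L)}$.
- $\mathcal H^{\rm sum}_L$ consists of the functions $\mathbf 1_n^\top H^{(L)}a$ whose node outputs $(H^{(L)}a)_v$ always lie in $[-1,1]$.

Widths are at most $n^4$, and weights are integers of magnitude at most $n^4$. Our upper bounds do not use these limits. Both classes grow with $L$, since a layer can be the identity.

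### 2.1 SQ learning framework

A statistical query (Kearns, 1998) is a function $\psi(A,y)\in[-1,1]$. For a target $f$, the oracle returns $\mathbb E\,\psi(A,f(A))$ up to a given tolerance.

**Definition 1.** $\mathrm{SQ}(\mathcal H)$ is the least $M$ for which some algorithm, using $M$ queries of tolerance $1/M$, learns every $f\in\mathcal H$. Learning means returning $h$ with $\|h-f\|_{L^2}\le1/4$ with probability at least $2/3$.

The next lemma is the argument of Chen et al. (2022), in the form we need.

**Lemma 2.** *Let $f_s\in\mathcal H$ be an integer-valued target with a random index $s$. Suppose that:*

1. *with probability at least $1-\eta$ over independent $A,A'$, the variables $f_s(A)$ and $f_s(A')$ are independent;*
2. *with probability at least $0.9$ over $A$, no value of $f_s(A)$ has probability above $0.6$.*

*Then $\mathrm{SQ}(\mathcal H)=\Omega(\eta^{-1/3})$.*

*Proof.* By the first condition, $\mathbb E_A\psi(A,f_s(A))$ has variance at most $\eta$ over $s$, for every query $\psi$. Fix the learner's randomness and answer each query by its mean over $s$. By Chebyshev's inequality, all answers are valid except with probability $M^3\eta$.

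The resulting $h$ does not depend on $s$. By the second condition, the query $\mathbb 1[|h(A)-y|\ge1/2]$ has mean at least $0.36$. Success forces its value to be at most $1/4$, which has probability at most $100\eta$. Hence $(M^3+100)\eta\ge2/3$. ∎

## 3 Warm up: one round of message passing

Our learner for the MLP class is a lookup table. Suppose a known statistic of $A$ determines the label, and $M$ of its values cover probability $0.98$. For each such value, query its indicator times $2y-1$ with tolerance $1/(50M)$, and predict by the sign of the answer. Only values of probability at most $1/(50M)$ can be mislabeled. The error probability is thus at most $0.04<1/16$, and
$$\mathrm{SQ}(\mathcal H^{\rm mlp}_L)\le50M.\tag{1}$$

**Proposition 3 (One round).** *For every $\lambda$, we have $\log\mathrm{SQ}(\mathcal H_1^{\rm mlp})=O((\lambda+\log^2n)\log n)$. For fixed $\lambda>0$,*
$$\mathrm{SQ}(\mathcal H_1^{\rm mlp})=n^{\Theta(\log n/\log\log n)}.$$

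*Proof of the upper bounds.* The degree counts determine the label. A degree reaches $d$ with probability at most $\lambda^d/d!$. So with high probability all degrees are below $d=\lceil6\lambda+\log^2n\rceil$, and for fixed $\lambda$ below $d=\lceil2\log n/\log\log n\rceil$. Apply (1) with $M=(n+1)^d$. ∎

The lower bound is proved in Appendix C.

## 4 Lower and upper bounds for the MLP readout

**Codes.** Given maps $\phi_\ell:\{0,\dots,n^3\}\to\{1,\dots,n^2\}$, define the *codes* of a node by
$$\kappa_1(v)=\sum_uA_{vu},\qquad\kappa_{\ell+1}(v)=\sum_uA_{vu}\,\phi_\ell(\kappa_\ell(u)).$$
Any function $\phi$ on $\{0,\dots,R\}$, extended by zero to negative integers, satisfies
$$\phi(z)=\sum_{j=-1}^{R-1}\big(\phi(j+1)-2\phi(j)+\phi(j-1)\big)\,\sigma(z-j).\tag{2}$$
Hence layer $\ell$ of a GNN can hold the channels $\sigma(\kappa_\ell-j)$ for $-1\le j<n^3$. Every function of $\kappa_\ell$ is linear in these channels.

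**Family of hard functions.** Let $N(A)$ be the histogram of $\kappa_L$, so that $N(A)_k$ counts the nodes with code $k$. Fix a prime $q\in(n,2n]$ and let $\chi(z)=\mathbb 1[(z\bmod q)<q/2]$. For a vector $s$ with independent uniform entries in $\{0,\dots,q-1\}$, define
$$g_s(A)=\chi(\langle s,N(A)\rangle).$$
The inner product is linear in the pooled features and lies in $\{0,\dots,nq\}$. So $g_s\in\mathcal H_L^{\rm mlp}$ by (2).

**Lemma 4.** *For any choice of codes, $\mathrm{SQ}(\mathcal H^{\rm mlp}_L)=\Omega\big((\max_x\Pr[N(A)=x])^{-1/3}\big)$.*

*Proof.* Distinct histograms are distinct modulo $q$ and have the same nonzero coordinate sum $n$. They are therefore linearly independent over $\mathbb F_q$, and their inner products with $s$ are independent and uniform. Apply Lemma 2. ∎

### 4.1 Hardness at fixed depth

Define
$$F_2(x)=\frac{2\pi}{\sqrt3}\sqrt{\frac{x}{\log x}},\qquad F_L(x)=\frac{\zeta x}{\log_{(L-2)}x\,\log_{(L-1)}x}\quad(L\ge3).$$

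**Theorem 5 (Depth hierarchy).** *For fixed $\lambda>0$ and $L\ge2$,*
$$\log\log\mathrm{SQ}(\mathcal H^{\rm mlp}_L)=(1+o(1))\,F_L(\log n).$$

*Proof sketch.* A small tree occurs as a ball roughly when it has fewer than $n$ automorphisms. There are about $\exp F_L(\log n)$ such trees. At depth two they correspond to integer partitions, which is the source of the constants. This count bounds the size of the lookup table. Conversely, the numbers of components isomorphic to these trees fluctuate almost independently, so every histogram is unlikely. Appendices B and C give the proof. ∎

### 4.2 Hardness at growing depth

**Theorem 6 (Exponential threshold).** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. If $1\le\lambda\le n^{o(1)}$ and $n$ is large, then*
$$\mathrm{SQ}(\mathcal H_L^{\rm mlp})\le\exp(n^\delta)\quad\text{for }L\le L^*-C,$$
$$\exp(n^{1-\delta})\le\mathrm{SQ}(\mathcal H_L^{\rm mlp})\le\exp(n^{1+o(1)})\quad\text{for }L\ge L^*+C.$$

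*Proof sketch.* One round can at most exponentiate the effective number of colors, which gives the first bound. For the converse, take a family of trees that each carry $b$ nats of information, and attach $e^{\sqrt b}$ of them to a new root. The information is multiplied by $e^{\sqrt b}$, while the high degree costs only about $\sqrt b$ nats of probability per branch. These relative losses are summable. After $L^*+O_\delta(1)$ steps, we obtain trees of total probability $n^{-\delta}$ and individual probability at most $n^{-3}$. Two independent graphs almost never contain the same ones. Appendices B and D give the proof. ∎

## 5 A polynomial threshold for the sum readout

Without an MLP after pooling, shallow networks are easy to learn. Hardness begins at the same depth as above.

**Theorem 7 (Polynomial threshold).** *Fix $\lambda\ge1$.*

1. *If $L\le\log^*n+O(1)$, then $\mathrm{SQ}(\mathcal H_L^{\rm sum})=n^{O(1)}$, and the class is learnable from samples in polynomial time.*
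2. *In the directed model, for every $b$ there is a $C$ such that $\mathrm{SQ}(\mathcal H_L^{\rm sum})\ge n^b$ for all large $n$ and all $L\ge\log^*n+C$.*

*Proof sketch.* In the first case, one list of polynomially many colors covers every node of almost every graph, so linear regression succeeds. In the second, the target sums $\chi$ over nodes whose neighbors all have rare codes. The code counts seen by these nodes form sparse random vectors. They are linearly independent except with arbitrarily small inverse polynomial probability. Appendix E gives the proof. ∎

## 6 Discussion

Sparsity protects the learner from exponential hardness at every fixed depth, but the protection ends after about $\log^*n$ rounds. Since $\log^*n\le4$ for any realistic graph and our constants are not optimized, the practical message is qualitative. Low average degree is a weak basis for learning guarantees, because the difficulty comes from the tail of the neighborhood distribution.

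Several questions remain. We have not proved the second part of Theorem 7 for undirected graphs, where a neighbor's color depends on the node that reads it. Our hard networks are wide, and the tradeoff between width and depth is open. It would also be interesting to find the complexity at large depth when $\lambda<1$.

## A Trees, balls and codes

Throughout, $n$ is large and $\lambda\le n^{o(1)}$. Put
$$\Delta=\lceil6\lambda+\log^2n\rceil,\qquad B=(\Delta+1)^L.$$
Call a graph *tame* if all in- and out-degrees are at most $\Delta$. Since $\lambda^\Delta/\Delta!\le2^{-\Delta}$, the input is tame with probability $1-n^{-\omega(1)}$. Its balls of radius $L$ then have at most $B$ nodes.

There are at most $(n+1)^{n\Delta}$ tame graphs, so (1) gives the bound $\exp(n^{1+o(1)})$ in Theorem 6. For all other claims, monotonicity lets us assume $L\le L^*+O(1)$. Then $B=n^{o(1)}$. Indeed, $\log B=O(\log^*n\log\log n)$ if $\lambda\le\log n$, and $L=O(1)$ otherwise.

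Let $\mathbb T_\ell$ be the set of unlabeled rooted trees of height at most $\ell$. In the directed model, their edges point away from the root. The *branches* of a tree are the subtrees at the children of its root. Let $P_\ell$ be the law of the Poisson($\lambda$) Galton–Watson tree cut at depth $\ell\le L$. This tree has more than $B$ nodes with probability at most $B2^{-\Delta}=n^{-\omega(1)}$.

Write $\mathrm{Poi}(x;j)=e^{-x}x^j/j!$. If $t$ has $m_{t'}$ branches equal to $t'$, Poisson thinning gives
$$P_{\ell+1}(t)=\prod_{t'\in\mathbb T_\ell}\mathrm{Poi}(\lambda P_\ell(t');m_{t'})=e^{-\lambda}\prod_{t'}\frac{(\lambda P_\ell(t'))^{m_{t'}}}{m_{t'}!}.\tag{3}$$
Let $i(t)$ count the *inner* nodes, those of depth less than $\ell$. Let $\mathrm{aut}(t)$ count the automorphisms that fix the root. Induction on (3) gives
$$P_\ell(t)=\lambda^{|t|-1}e^{-\lambda i(t)}/\mathrm{aut}(t).\tag{4}$$

The next lemma holds for any size bound $B=n^{o(1)}$.

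**Lemma 8.** *Consider balls of radius $\ell$ and trees in $\mathbb T_\ell$ with at most $B$ nodes.*

*(a) The probability that the ball at a given node has breadth-first tree $t$ and at least $j\ge0$ further edges is at most $2P_\ell(t)(B^2p)^j$.*

*(b) For a set $\mathcal T$ of such trees, the probability that no ball belongs to $\mathcal T$ is at most $\exp(-n^{1-o(1)}P_\ell(\mathcal T))$.*

*Proof.* (a) There are at most $n^{|t|-1}/\mathrm{aut}(t)$ labeled copies of $t$ with the given root. A copy needs its own edges, no edge from an inner node to the outside, and $j$ of at most $B^2$ other edges. This has probability at most
$$p^{|t|-1}(1-p)^{i(t)(n-B)}(B^2p)^j.$$
Now use (4) and $e^{pB^2}\le2$.

(b) Run $R=\lfloor n/(10B^2)\rfloor$ trials. Each trial starts at an unused node and explores breadth first to depth $\ell$ among unused nodes, revealing one entry at a time. It stops early on finding $B+1$ nodes. The nodes found become used, and all entries between used nodes are then revealed. The trial succeeds if it did not stop early and the ball at its root is a member of $\mathcal T$ on the newly used nodes. The revealed entries decide this.

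Before a trial, no entry between unused nodes has been revealed, and every revealed entry involving an unused node is zero. Summing over labeled copies on unused nodes, the conditional probability of success is at least
$$\sum_{t\in\mathcal T}\frac{(n-R(B+1))^{|t|-1}}{\mathrm{aut}(t)}\,p^{|t|-1}(1-p)^{n\,i(t)}\ge\tfrac12P_\ell(\mathcal T).$$
Here we used $RB(B+1)/n\le1/5$ and $np^2B=o(1)$. So all trials fail with probability at most $\exp(-RP_\ell(\mathcal T)/2)$. ∎

Let $\kappa_\ell(t)$ be the code of the root when $t$ is viewed as a graph. Any node whose ball of radius $\ell$ is $t$ has this code.

**Lemma 9.** *Choose all values of the maps $\phi_j$ independently and uniformly. Two distinct trees in $\mathbb T_\ell$ with at most $B$ nodes receive the same code $\kappa_\ell$ with probability at most $4\ell B^2/n^2=n^{-2+o(1)}$.*

*Proof.* The two roots have different colors $c_\ell$. This is immediate for directed trees. For undirected trees, equality of $c_\ell$ is equivalent to isomorphism of the rooted trees cut at depth $\ell$ (Krebs and Verbitsky, 2015, Lemma 2.6).

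The code $\kappa_j$ is a function of $c_j$, and $\kappa_1$ separates the colors $c_1$. Suppose $\kappa_j$ separates the colors $c_j$ occurring in the two trees. For two nodes with different $c_{j+1}$, the difference of their codes $\kappa_{j+1}$ is a nonzero linear form in the values of $\phi_j$. It vanishes with probability at most $n^{-2}$. Take a union bound over pairs of nodes and over $j$. ∎

## B Upper bounds for the MLP readout

For $\alpha\in(0,1]$, let $Z_\ell(\alpha)=\sum_{t\in\mathbb T_\ell}P_\ell(t)^\alpha\ge1$.

**Lemma 10.** $\log\mathrm{SQ}(\mathcal H_L^{\rm mlp})\le B^{O(1)}n^\alpha Z_L(\alpha)$.

*Proof.* Consider balls with at most $B$ nodes. By Lemma 8(a), the expected number that have an edge outside their breadth-first tree is at most $2\lambda B^2$. The expected number of distinct trees among the others is at most
$$\sum_t\min\{1,2nP_L(t)\}\le2n^\alpha Z_L(\alpha).$$
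So with probability at least $0.98$, the graph is tame and has at most $K=200(\lambda B^2+n^\alpha Z_L(\alpha))$ isomorphism types of balls. There are at most $B2^{B^2}$ possible types, hence at most $((n+1)B2^{B^2})^K$ such histograms of types. This histogram determines the label, so (1) applies. Finally, $\lambda$ and $\log n$ are at most $B$. ∎

**Lemma 11.** *Let $Y_\ell=6\max(1,\lambda)Z_\ell(\alpha)/\alpha$. Then $Y_{\ell+1}\le e^{Y_\ell}$. Moreover, for fixed $\lambda$ and $\alpha\to0$,*
$$\log Z_2(\alpha)\le\frac{\zeta+o(1)}{\alpha\log(1/\alpha)}.$$

*Proof.* Put $g(x)=\log\sum_j\mathrm{Poi}(x;j)^\alpha$. By (3), $\log Z_{\ell+1}\le\sum_tg(\lambda P_\ell(t))$. The bounds $\mathrm{Poi}(x;j)\le e^x2^{-j}$ and $\mathrm{Poi}(x;j)\le x^j$, with $1-2^{-\alpha}\ge\alpha/2$, give
$$g(x)\le\alpha x+\log(2/\alpha),\qquad g(x)\le-\log(1-x^\alpha)\quad\text{if }x<1.\tag{5}$$
Using the first for $x>1/2$ and the second otherwise, we get $g(x)\le\alpha x+2x^\alpha/\alpha$. Hence
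$$\log Z_{\ell+1}\le\alpha\lambda+2\lambda^\alpha Z_\ell/\alpha\le Y_\ell/2,$$
and $Y_{\ell+1}\le Y_\ell e^{Y_\ell/2}\le e^{Y_\ell}$.

For $Z_2$, the arguments of $g$ are $x_d=\lambda\,\mathrm{Poi}(\lambda;d)=e^{-(1+o(1))d\log d}$. Let $d_0=1/(\alpha\log^3(1/\alpha))$. By the first bound in (5), the terms with $d\le d_0$ contribute $O(1/(\alpha\log^2(1/\alpha)))$. For $d>d_0$, we have $x_d^\alpha\le e^{-\beta d}$ with $\beta=(1-o(1))\alpha\log(1/\alpha)$. These terms contribute at most
$$\sum_{d\ge1}-\log(1-e^{-\beta d})=\sum_{k\ge1}\frac1{k(e^{\beta k}-1)}\le\frac\zeta\beta.\qquad∎$$

*Proof of the upper bound in Theorem 5.* Lemma 10 gives
$$\log\log\mathrm{SQ}\le\alpha\log n+\log Z_L(\alpha)+O(\log\log n).$$
For $L=2$, take $\alpha=\sqrt{2\zeta/(\log n\log\log n)}$. Each of the first two terms is at most $(1/2+o(1))F_2(\log n)$.

For $L\ge3$, fix $\gamma>0$ and take $\alpha=(1+\gamma)\zeta/(\log_{(L-1)}n\log_{(L)}n)$. Lemma 11 gives $Y_2\le(\log_{(L-2)}n)^\theta$ for a constant $\theta\in(0,1)$. Since $\exp(u^\theta)\le(e^u)^\theta$ for large $u$, iteration gives
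$$\log Z_L\le Y_{L-1}\le(\log n)^\theta=o(\alpha\log n).$$
As $\alpha\log n=(1+\gamma)F_L(\log n)$, letting $\gamma\to0$ finishes the proof. ∎

*Proof of the first bound in Theorem 6.* Take $\alpha=\delta/2$. Since $T_{j+1}\ge2T_j$, we have $Y_0=12\lambda/\delta\le T_{\log^*\lambda+C'}$ for some $C'=C'(\delta)$. If $L\le L^*-C'-2$, Lemma 11 gives $Z_L\le Y_L\le T_{\log^*n-2}<\log n$. Apply Lemma 10. ∎

## C Lower bounds at fixed depth

In this appendix $\lambda>0$ and $L$ are fixed. The histogram $N$ is additive over components, meaning weak components in the directed model. Let $e_0$ be the histogram of an isolated node, whose code is $0$. For a tree $t$, put $d(t)=N(t)-|t|e_0$.

**Lemma 12.** *Fix $\gamma\in(0,1)$. Let $t_1,\dots,t_R$, with $R=n^{o(1)}$, be trees with $o(\log n)$ nodes and $\mathrm{aut}(t_j)\le n^{1-\gamma}$. If the vectors $d(t_j)$ are linearly independent over $\mathbb R$, then $\max_x\Pr[N(A)=x]\le n^{-\Omega(R)}$.*

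*Proof.* The number $I$ of isolated nodes has mean at least $n(1-p)^{2n}=\Omega(n)$. Exposing entries one at a time gives a martingale with increments at most $2$ and total conditional variance at most $4\lambda n$. Freedman's inequality (1975) bounds the probability of a downward deviation $u$ by $\exp(-u^2/(8\lambda n+4u))$. So for some $c>0$, we have $I\ge cn$ except with probability $e^{-\Omega(n)}$.

By linear independence, the $t_j$ are pairwise non-isomorphic as graphs, and none is a single node. Decompose the input into $I$ isolated nodes, $m_j$ components isomorphic to $t_j$ for each $j$, and a remainder $\Gamma$. Counting labelings, this isomorphism class has probability
$$\Pr(\Gamma,m)=\frac{C_\Gamma}{I!}\prod_j\frac{w_j^{m_j}}{m_j!},\qquad w_j=\frac1{a_j}\Big(\frac p{1-p}\Big)^{|t_j|-1}.$$
Here $C_\Gamma$ does not depend on $m$, and $a_j\le|t_j|\,\mathrm{aut}(t_j)$ counts the graph automorphisms of $t_j$.

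For each $\Gamma$, at most one $m$ gives the histogram $x$. Suppose this $m$ has $I\ge cn$. Then $\nu_j:=I^{|t_j|}w_j\ge n^{\gamma-o(1)}$. Let $K=\lfloor n^{\gamma/4}\rfloor$. Consider the $K^R$ integer vectors $k$ with $0\le k_j<K$ when $m_j\le\nu_j$, and $-K<k_j\le0$ otherwise.

Passing to $m+k$ uses $z=\sum_jk_j|t_j|$ isolated nodes, where $|z|\le n^{1/4+o(1)}$. Therefore
$$\frac{\Pr(\Gamma,m+k)}{\Pr(\Gamma,m)}=\frac{I!}{(I-z)!\,I^z}\prod_j\frac{\nu_j^{k_j}m_j!}{(m_j+k_j)!}\ge\Big(1-\frac{z^2}I\Big)\prod_j\Big(1-\frac{K^2}{\nu_j}\Big)\ge2^{-R-1}.$$
Thus $\Pr(\Gamma,m)\le2(2/K)^R\Pr(\Gamma)$. Sum over $\Gamma$ and add $e^{-\Omega(n)}$. ∎

**Lemma 13.** *For fixed $\ell\ge2$ and $x\to\infty$, at least $\exp((1-o(1))F_\ell(x))$ trees in $\mathbb T_\ell$ have $o(x)$ nodes and $\log\mathrm{aut}(t)\le x$.*

*Proof.* There are $\exp((1+o(1))\pi\sqrt{2m/3})$ partitions of $m$ (Hardy and Ramanujan, 1918). In almost all of them, the largest part and the number of parts are at most $\sqrt m\log m$ (Erdős and Lehner, 1941).

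Given such a partition, give the root one child per part, and give that child as many leaves as the size of the part. The tree has at most $2m+1$ nodes, and
$$\mathrm{aut}(t)\le(\sqrt m\log m)^m\,\lfloor\sqrt m\log m\rfloor!=e^{(1/2+o(1))m\log m}.$$
Taking $m=(2-o(1))x/\log x$ proves the case $\ell=2$.

For the inductive step, let $\mathcal T$ be the family at depth $\ell$ with budget $y$. Attach $D=\lfloor x/y\rfloor$ distinct members to a new root. The result has $o(x)$ nodes and $\log\mathrm{aut}\le Dy\le x$. The number of choices satisfies
$$\log\binom{|\mathcal T|}D\ge D\big((1-o(1))F_\ell(y)-\log x\big).$$
For $\ell=2$, take $y=\zeta^{-1}(\log x)^2\log\log x$, so that $F_2(y)\sim2\log x$. For $\ell\ge3$, take $y=\log x\,(\log\log x)^2$, so that $F_\ell(y)/\log x\to\infty$ and $\log_{(j)}y\sim\log_{(j+1)}x$ for $j\ge1$. In both cases the right side is $(1-o(1))F_{\ell+1}(x)$. ∎

*Proof of the lower bound in Theorem 5.* Fix $\gamma\in(0,1)$. Lemma 13 gives a family $\mathcal T$ of trees with $2\le|t|=o(\log n)$, $\mathrm{aut}(t)\le n^{1-\gamma}$ and
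$$\log|\mathcal T|=(1-o(1))F_L((1-\gamma)\log n).$$
Since $|\mathcal T|=n^{o(1)}$, Lemma 9 gives codes that are distinct on $\mathcal T$.

The vector $d(t)$ has at most $\log n$ nonzero entries, one of them at $\kappa_L(t)\neq0$. A maximal independent set of these vectors must cover all $|\mathcal T|$ such coordinates, so it has at least $|\mathcal T|/\log n$ members. Lemmas 12 and 4 give $\log\mathrm{SQ}=\Omega(|\mathcal T|)$. Let $\gamma\to0$. ∎

*Proof of the lower bound in Proposition 3.* Take the stars with $k$ leaves, for $2\le k\le\log n/(2\log\log n)$. They have $k!\le\sqrt n$ automorphisms. Their vectors are independent, since only the $k$th star contains a node of degree $k$. Apply Lemmas 12 and 4. ∎

## D Lower bound at growing depth

**Lemma 14.** *Fix $\delta\in(0,1)$ and let $\lambda\ge1$. For some $\ell\le L^*+O_\delta(1)$, there is a set $\mathcal T\subset\mathbb T_\ell$ with $P_\ell(\mathcal T)\ge n^{-\delta}$ and $P_\ell(t)\le n^{-3}$ for all $t\in\mathcal T$.*

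*Proof.* Call $\mathcal T\subset\mathbb T_\ell$ an *$(a,b)$-family* if $P_\ell(\mathcal T)\ge e^{-a}$ and $\lambda P_\ell(t)\le e^{-b}$ on $\mathcal T$. From (3) and $\lambda\le e^{\lambda/2}$,
$$\lambda P_{\ell+1}(t)\le e^{-\lambda/2}\prod_{t'}\lambda P_\ell(t'),\tag{6}$$
where $t'$ runs over the branches of $t$ with multiplicity.

*The initial family.* We use $\mathrm{Poi}(x;j)\le(2ex)^{-1/2}$ (Barbour et al., 1992, Proposition A.2.7). A tree in $\mathbb T_2$ fixes how many children of the root have an even number of children, and how many have an odd number. These counts are independent Poisson variables with means $\lambda(1\pm e^{-2\lambda})/2$. Hence
$$\lambda P_2(t)\le\big(e\sqrt{1-e^{-4\lambda}}\big)^{-1}\le1.$$
By (6), $\lambda P_r\le1$ everywhere for each $r\ge2$. Also by (6), $\lambda P_r(t)\le e^{-(r-2)\lambda/2}$ when $t$ has height exactly $r$.

The probability $\rho_r$ of reaching height $r$ satisfies $\rho_{r+1}=1-e^{-\lambda\rho_r}\ge\rho_r/(1+\rho_r)$, so $\rho_r\ge1/(r+1)$. The trees of height $r$ therefore form an $(a_0,b_0)$-family with
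$$a_0=\log(r+1),\qquad b_0=(r-2)\lambda/2.$$
We take $r\ge18$, so that $b_0\ge8\lambda$.

*One more level.* Given an $(a,b)$-family, take the trees with exactly $D$ branches, all in that family. Their total probability is at least $e^{-\lambda}(\lambda e^{-a})^D/D!$. By (6), they form a $(\lambda+D(a+\log D),\,Db)$-family. While $b_j<3\log n$, apply this step with
$$D_j=\min\big\{\lfloor e^{\sqrt{b_j}}\rfloor,\ \lceil3\log n/b_j\rceil\big\}\ge2.$$

*Total probability.* A step raises $a_j/b_j$ by at most $\lambda/b_{j+1}+b_j^{-1/2}$. Since $b_j\ge2^jb_0$,
$$\frac{a_j}{b_j}\le\frac{a_0+\lambda}{b_0}+\frac4{\sqrt{b_0}}\le\frac\delta6$$
once $r$ is large in terms of $\delta$ alone. If any step is taken, the final $b$ lies in $[3\log n,6\log n]$, so the final $a$ is at most $\delta\log n$. If none is taken, then $a_0\le\delta\log n$ for large $n$.

*Number of steps.* Put $x_j=\sqrt{b_j}/2$. Every step before the last has $D_j=\lfloor e^{\sqrt{b_j}}\rfloor$. For such a step $b_{j+1}\ge4e^{\sqrt{b_j}}$, that is, $x_{j+1}\ge e^{x_j}$. Also $x_0\ge\log\lambda$. If there were more than $L^*+2$ steps, we would have $x_2\ge e^\lambda\ge T_{\log^*\lambda}$, and then $x_{L^*+2}\ge n$. This contradicts $b_{L^*+2}<3\log n$. The final depth is thus at most $r+L^*+2$. ∎

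Given codes, let $\mu(k)$ be the $P_\ell$-probability of the trees with at most $B$ nodes and code $\kappa_\ell=k$.

**Lemma 15.** *Fix $\delta\in(0,1/4]$ and let $\lambda\ge1$. There are a depth $\ell\le L^*+O_\delta(1)$, a choice of codes, and a set $\mathcal K$ of code values such that*
$$\mu(k)\le n^{-3/2}\ \text{ for all }k\in\mathcal K,\qquad n^{-\delta}\le\mu(\mathcal K)\le2n^{-\delta}.$$

*Proof.* Apply Lemma 14 with $\delta/2$ and discard the trees with more than $B$ nodes. The remaining set $\mathcal T$ has probability at least $n^{-\delta/2}/2$. Let $\mu'(k)\le\mu(k)$ be the probability of the trees in $\mathcal T$ with code $k$. By Lemma 9, some choice of codes has
$$\sum_k\mu'(k)^2\le n^{-3}+n^{-2+o(1)}.$$
At most $n^{3/2}$ values have $\mu(k)>n^{-3/2}$. By Cauchy–Schwarz, their total $\mu'$-mass is at most $n^{-1/4+o(1)}$. The other values therefore have total $\mu$-mass at least $n^{-\delta/2}/4$. Add them to $\mathcal K$ one at a time until its mass reaches $n^{-\delta}$. ∎

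*Proof of the lower bound in Theorem 6.* Apply Lemma 15 with $\delta/4$, and let $N$ be the histogram of $\kappa_\ell$. A possible histogram $x$ has at most $n$ nonzero entries. So the values in $\mathcal K$ at which $x$ vanishes have $\mu$-mass at least $n^{-\delta/4}-n^{-1/2}$. If $N(A)=x$, then no ball is a tree with one of these codes. By Lemma 8(b),
$$\Pr[N(A)=x]\le\exp(-n^{1-\delta/4-o(1)}).$$
Lemma 4 gives the bound at depth $\ell$, and monotonicity gives it at all larger depths. ∎

## E Proof of Theorem 7

### E.1 Upper bound

We may take $L=\log^*n+C$ for an integer $C\ge0$. Let $r=C+\log^*(24\lambda)+1$. Lemma 11 gives $Z_r(1/2)<\infty$, and $Z_r(1)=1$. By dominated convergence, $Z_r(\alpha)\le2$ for some constant $\alpha\in[1/2,1)$. Then $Y_r\le24\lambda$, and Lemma 11 gives $Z_L(\alpha)\le T_{\log^*n-1}<n$.

Put $\beta=6/(1-\alpha)$. The trees with $P_L(t)<n^{-\beta}$ have total probability at most $n^{-6}Z_L(\alpha)\le n^{-5}$. Let $\mathcal C$ be the set of ball types obtained by adding at most four edges to a tree with $|t|\le B$ and $P_L(t)\ge n^{-\beta}$. Then $|\mathcal C|\le n^{\beta+1}$. By Lemma 8(a), a given ball lies outside $\mathcal C$ with probability at most $n^{-5+o(1)}$.

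Let $X_c(A)$ count the balls of type $c$. The target is $f=\sum_c\theta^*_cX_c$, summed over all types, with $|\theta^*_c|\le1$. Restricting the sum to $\mathcal C$ changes it by at most $n^{-3/2+o(1)}$ in $L^2$.

Using the queries $X_c(A)y/n^2$, estimate $\langle X_c,f\rangle$ to within $1/(n|\mathcal C|)$ for each $c\in\mathcal C$. Minimize the resulting estimate of $\|h\|^2-2\langle h,f\rangle$ over $h=\sum_{c\in\mathcal C}\theta_cX_c$ with $|\theta_c|\le1$. The estimate is accurate to $2/n$, so $\|h-f\|^2=O(1/n)$.

To learn from samples, use as features the counts of the colors $c_L$ seen in $n^{\beta+6}$ graphs. Color refinement computes these in polynomial time. The probability that a fresh node has an unseen color has expectation at most $|\mathcal C|n^{-\beta-6}+n^{-5+o(1)}$. By Markov's inequality, these features approximate $f$ to $L^2$ error $o(1)$ with high probability. All inner products can be estimated from a second polynomial-size sample by Hoeffding's inequality, and the minimization is a convex quadratic program. ∎

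### E.2 Lower bound

**Family of hard functions.** Fix an integer $D\ge3$. Apply Lemma 15 with $\delta=1/(2D)$, and let $L=\ell+1$. Call a node *light* if its code $\kappa_\ell$ lies in $\mathcal K$. Call it *active* if it has exactly $D$ neighbors, all light. The *profile* $z_v\in\mathbb F_q^{\mathcal K}$ of an active node counts the codes of its neighbors. For uniform $s\in\{0,\dots,q-1\}^{\mathcal K}$, define
$$f_s(A)=\sum_{v\text{ active}}\chi(\langle s,z_v\rangle).$$

To compute $f_s$, let a light node with code $k$ send $Dq+s_k$ in round $L$, and let every other node send $(D+1)Dq$. A node is active exactly when the sum it receives lies in $[D^2q,(D+1)Dq)$. In that case the sum equals $\langle s,z_v\rangle$ modulo $q$. All sums are at most $n^3$, so $f_s\in\mathcal H^{\rm sum}_L$ by (2).

**Active nodes exist.** Consider the trees with $D$ branches, each having at most $B$ nodes and a code in $\mathcal K$. They have probability $e^{-\lambda}(\lambda\mu(\mathcal K))^D/D!=\Omega(n^{-1/2})$. A node whose ball is such a tree is active. By Lemma 8(b) with size bound $DB+1$, one exists with probability $1-o(1)$.

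**Light codes are rare.** Let $X$ count the nodes with $\kappa_\ell$ in a given set $S$. Lemma 8(a) gives $\mathbb EX\le2n\mu(S)+n^{o(1)}$. In a tame graph, each ball meets at most $B^2$ balls. So $X\ge jB^2$ implies that $j$ of the counted nodes have pairwise disjoint balls of radius $\ell$.

The event that a node has a specified labeled ball depends only on the rows of $A$ indexed by that ball. Hence the expected number of such $j$-sets is at most $(\mathbb EX)^j/j!$. For $j=\lceil6\mathbb EX+\log^2n\rceil$, this is at most $2^{-j}$.

Let $G$ be the disjoint union of independent inputs $A$ and $A'$. Apply the bound to each single value in $\mathcal K$, and to $\mathcal K$ itself. With probability $1-n^{-\omega(1)}$, the graph $G$ is *good*, meaning that:

- it is tame;
- each value in $\mathcal K$ is the code of at most $B'=n^{o(1)}$ nodes;
- it has at most $n^{1-\delta/2}$ active nodes.

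The last property holds because each of the at most $n^{1-\delta+o(1)}$ light nodes has in-degree at most $\Delta$.

**Profiles are linearly independent.** Suppose $J$ is a minimal set of active nodes of $G$ with linearly dependent profiles. Then $j=|J|\ge2$, and every code at the end of one of the $Dj$ edges leaving $J$ occurs there at least twice.

Fix a set $J$ of $j$ nodes. Condition on all rows outside $J$, and on each row in $J$ having exactly $D$ ones. Let $U$ be the set of nodes from which $J$ can be reached in at most $\ell$ steps, including $J$ itself. The conditioning determines $U$ and all codes outside $U$. The graph can be good only if $|U|\le jB$ and each value in $\mathcal K$ occurs at most $B'$ times outside $U$, so assume this.

Reveal the $Dj$ endpoints one at a time, in random order within each row. Each is uniform among at least $n-D$ nodes. Call an endpoint a *repeat* if it lies in $U$, or if it is light and has the code of an earlier endpoint outside $U$. Given the past, a repeat has probability at most
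$$\frac{jB+DjB'}{n-D}=jn^{-1+o(1)}.$$

If $J$ is a minimal dependent set, the endpoints that are not repeats have distinct codes. Each of these codes must also occur at a repeat, so at least $Dj/2$ endpoints are repeats. The probability that $G$ is good and has dependent profiles is therefore at most
$$\sum_{2\le j\le n^{1-\delta/2}}\binom{2n}j2^{Dj}\big(jn^{-1+o(1)}\big)^{Dj/2}\le\sum_{2\le j\le n^{1-\delta/2}}\Big(n^{o(1)}(j/n)^{D/2-1}\Big)^j.$$
Each term with $j\le4/\delta$ is at most $n^{2-D+o(1)}$. The other terms are bounded by a geometric series with ratio $n^{-(\delta/2)(D/2-1)+o(1)}$, and their sum obeys the same bound.

**Conclusion.** When the profiles in $G$ are linearly independent, the values $\langle s,z_v\rangle$ are independent and uniform in $\mathbb F_q$. Then $f_s(A)$ and $f_s(A')$ are independent. If $A$ also has an active node, no value of $f_s(A)$ has probability above $(q+1)/(2q)$. Lemma 2 applies with $\eta=n^{2-D+o(1)}$ and gives
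$$\mathrm{SQ}(\mathcal H^{\rm sum}_L)\ge n^{(D-2)/3-o(1)}$$
at a depth $L\le\log^*n+O_D(1)$. Take $D>3b+2$ and use monotonicity in the depth. ∎
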